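\documentclass[aps,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}

\begin{document}

\title{An elementary route to the phase transition in lexicon learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the dynamical phase transition found by
Reisenauer, Smith and Blythe in cross-situational word learning with
mutual exclusivity. Failure to learn is a finite union of events whose
probabilities are pure exponentials, so a union bound determines the
learning time for any distribution of contexts. The transition is
located by following just two confusions away from the most frequent
unlearned word. This replaces the earlier single-loop approximation by
an inequality, and establishes the predicted threshold for typical
large lexicons. An example shows that atypical lexicons must be
excluded.
\end{abstract}

\maketitle

A child acquires tens of thousands of words, although a single
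utterance rarely settles what any of them means \cite{Bloom00}. Two
simple inferences help. In \emph{cross-situational learning}, a meaning
is discarded once the word has been used in its absence
\cite{Siskind96}. Under \emph{mutual exclusivity}, a meaning is
discarded once it is known to belong to another word \cite{Markman88}.
We ask how little mathematics is needed to see what they achieve
together.

The first inference alone is fast when spurious meanings are uniformly
distributed \cite{BSS10}, but can be very slow when they are not
\cite{Vogt12}. Reisenauer, Smith and Blythe \cite{RSB} discovered that
adding the second produces a phase transition: up to a critical level
of uncertainty, learning the lexicon takes essentially no longer than
hearing every word once. They characterize learning by the absence of
loops of confusions, and write its probability as the average of a
product over all loops. Guided by numerical evidence, they retain one
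loop, evaluate the remaining correlation functions and expand the
result at late times. Holehouse and Blythe \cite{HB18} build on the
same loop formula to treat learners who forget. We know of no other
derivation.

Here we obtain the transition from a union bound, with no product over
loops to expand or truncate. Theorem~1 holds for every lexicon, and
gives the threshold of Ref.~\cite{RSB} under the assumption made there
about which loop is slowest. Theorem~2, whose proof is independent,
dispenses with that assumption for typical large lexicons. The
Appendices serve only this second purpose.

The model is that of Ref.~\cite{RSB}. Words $i=1,\dots,W$, with
$W\ge3$, are uttered as independent Poisson processes of rates
$\phi_i=1/(\mu i)$, where $\mu=H_W$ and $H_s=1+\frac12+\dots+\frac1s$.
Meaning $i\le W$ is the target of word $i$, and meanings $j>W$, if
there are any, are \emph{unlabeled}. Each utterance of $i$ comes with
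its target and a \emph{context}, drawn independently from a fixed
distribution on the subsets of a finite set ${\cal M}_i\not\ni i$. Let
$a_{ij}$ be the probability that this context contains $j$.

For each $j\in{\cal M}_i$ draw an \emph{arrow} $i\to j$, and call it
\emph{alive} until word $i$ is first uttered without meaning $j$. Such
utterances form a Poisson process, so
\begin{equation}
\label{arrow}
\Pr(i\to j\text{ alive at }t)={\rm e}^{-r_{ij}t},\quad
r_{ij}=\phi_i(1-a_{ij}).
\end{equation}
Arrows leaving different words are independent.

With the sets ${\cal M}_i$ fixed, let $L(t)$ be the probability that
all words are learned by time $t$, and let $t^\ast$ be the time at
which it reaches $1-\epsilon$. A word must be heard to be learned, so
the benchmark is the corresponding time $t_0^\ast$ for
\begin{equation}
L_0(t)=\prod_{i=1}^W\big(1-{\rm e}^{-\phi_it}\big).
\end{equation}
Since $1-L_0(t)\sim{\rm e}^{-\phi_Wt}$, we have
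$t_0^\ast=\mu W\ln(1/\epsilon)+o(1)$ as $\epsilon\to0$. (The
Lambert-function formula of Refs.~\cite{BSS10,RSB} approximates
$t_0^\ast$ at large $W$. We keep $L_0$ exact.)

The noninteracting case illustrates our only tool. If failure at time
$t$ is the union of $N$ events with probabilities ${\rm e}^{-rt}$, and
$\gamma$ is the least of the rates $r$, then
\begin{equation}
\label{union}
{\rm e}^{-\gamma t}\le 1-L(t)\le N{\rm e}^{-\gamma t}.
\end{equation}
Hence $t^\ast=\gamma^{-1}\ln(1/\epsilon)+O(1)$, or $t^\ast=\infty$ if
$\gamma=0$. Without mutual exclusivity, and with every ${\cal M}_i$
nonempty, failure means that some arrow is alive. Thus
$\gamma=\min r_{ij}$, and one persistent confounder of a rare word
holds up the whole lexicon.

With mutual exclusivity, a word becomes learned as soon as it has been
heard and all its live arrows point to learned words. This rule is
applied repeatedly, one word at a time and without delay, until nothing
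changes. Define a \emph{trap} to be a nonempty set $S$ of words
together with one arrow out of each, every chosen arrow ending in $S$
or at an unlabeled meaning. A trap is alive if all its arrows are, and
its \emph{rate} is the sum of their rates. Let $\Lambda$ be the least
rate of a trap ($\infty$ if there is none).

\medskip
\noindent\textbf{Theorem 1.} \emph{The lexicon is learned if and only
if every word has been heard and no trap is alive. As $\epsilon\to0$,}
\begin{equation}
\label{general}
t^\ast=\begin{cases}
t_0^\ast+o(1), & \Lambda>\phi_W,\\
\Lambda^{-1}\ln(1/\epsilon)+O(1), & 0<\Lambda\le\phi_W,
\end{cases}
\end{equation}
\emph{and $t^\ast=\infty$ if $\Lambda=0$.}
\medskip

\noindent\emph{Proof.} If all words have been heard, each unlearned
word has a live arrow to an unlearned word or an unlabeled meaning. So
the unlearned words, if there are any, form a live trap. Conversely, a
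live trap has been alive from the start, so none of its words can have
been the first of them to be learned.

The arrows of a trap leave different words. By (\ref{arrow}), a trap of
rate $r$ is therefore alive with probability exactly ${\rm e}^{-rt}$.
Word $i$ is unheard with probability ${\rm e}^{-\phi_it}$, so
(\ref{union}) holds with $\gamma=\min(\phi_W,\Lambda)$. If
$\Lambda>\phi_W$, the event that word $W$ is unheard is the only one
with the least rate. Then $1-L(t)\sim{\rm e}^{-\phi_Wt}$, which gives
$t^\ast=t_0^\ast+o(1)$.\hfill$\square$
\medskip

Learning is thus \emph{maximally efficient} when $\Lambda>\phi_W$, and
slower by the factor $\phi_W/\Lambda$ when $\Lambda<\phi_W$. Enlarging
the contexts can only lower $\Lambda$, so the boundary is crossed at
most once. This is the phase transition.

The first paragraph of the proof condenses the two observations behind
the loop criterion of Ref.~\cite{RSB}. Traps play the part of stopping
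sets in erasure decoding \cite{Di02} and of forbidden subconfigurations
in sandpiles \cite{Dhar90}. We have not needed the loop formula, but it
follows at once. Following the arrows of a trap leads to an unlabeled
meaning or around a loop, and such an arrow or loop is itself a trap.
So if $E_i$ indicates that $i$ has been heard, and $A_{ij}$ that
$i\to j$ exists and is alive,
\begin{equation}
L(t)=\Big\langle\prod_i E_i\prod_{j>W}(1-A_{ij})
\prod_{\ell}\Big[1-\!\!\prod_{(u\to v)\in\ell}\!\!A_{uv}\Big]\Big\rangle,
\end{equation}
where $\ell$ runs over loops. This is Eq.~(4) of Ref.~\cite{RSB}.

It remains to locate the transition in the \emph{resampled Zipf} (RZ)
model \cite{RSB}, in which all meanings are labeled. Each ${\cal M}_i$
is formed by drawing meanings $j\ne i$ with weights $1/j$, ignoring
repeats, until $M$ have been collected. These are ranked in increasing
order of $j$. A context consists of $C$ of them, drawn in the same way
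with weight $1/k$ for rank $k$, where $1\le C<M$. Write $q_k$ for the
probability that rank $k$ is absent from a context, and put
$a^\ast=1-q_1$.

If $2\in{\cal M}_1$ and $1\in{\cal M}_2$, both have rank one, and the
trap $1\to2\to1$ has rate
\begin{equation}
\lambda=(\phi_1+\phi_2)q_1=\frac{3(1-a^\ast)}{2\mu}.
\end{equation}
If this is the slowest loop, as Ref.~\cite{RSB} takes it to be, then
$\Lambda=\lambda$. Theorem~1 then gives, for any $W$,
\begin{equation}
\label{threshold}
\lim_{\epsilon\to0}\frac{t^\ast}{\ln(1/\epsilon)}=\begin{cases}
\mu W, & a^\ast\le1-\frac{2}{3W},\\[2pt]
\dfrac{2\mu}{3(1-a^\ast)}, & a^\ast\ge1-\frac{2}{3W}.
\end{cases}
\end{equation}
This completes the proof of the result of Ref.~\cite{RSB}, on the
hypothesis used there.

Some hypothesis is unavoidable. Suppose that $u=W-M\ge2$, and take
${\cal M}_u=\{u+1,\dots,W\}$ and ${\cal M}_{u+1}=\{u,u+2,\dots,W\}$.
Words $u$ and $u+1$ form a trap of rate
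$(\phi_u+\phi_{u+1})q_1<\lambda$, so the second line of
(\ref{threshold}) fails. These sets have positive probability, so it
also fails if $L(t)$ is averaged over lexicons before $\epsilon\to0$.
We now show that such lexicons are exceptional. Put
\begin{equation}
g=\mu\min(\phi_W,\lambda)=\min\big(1/W,\;3q_1/2\big).
\end{equation}

\noindent\textbf{Theorem 2.} \emph{Let $(\ln W)^2\le M<W$. With
probability tending to one as $W\to\infty$, the RZ sets ${\cal M}_i$
are such that, for all $1\le C<M$ and all $t\ge0$,}
\begin{equation}
\label{twofactor}
\big|L(t)-L_0(t)(1-{\rm e}^{-\lambda t})\big|
\le WM^2\,{\rm e}^{-6gt/(5\mu)}.
\end{equation}
\emph{In particular, (\ref{threshold}) holds, and both of its regimes
occur as $C$ varies.}
\medskip

\noindent\emph{Proof.} Let $n=W^{1/5}$ and $K=\lceil12\ln W\rceil$,
with $W$ large. We use some facts about weighted sampling that involve
no learning dynamics. Appendix~\ref{app:a} shows that
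$q_1\le q_2\le\dots\le q_M$ and
\begin{equation}
\label{q}
q_2\ge\tfrac65\,ng,\qquad q_K\ge\tfrac35\,Wg,
\end{equation}
and that $q_1$ takes values on both sides of $2/(3W)$.
Appendix~\ref{app:b} shows that, with probability tending to one:
(P1)~$2\in{\cal M}_1$, and each ${\cal M}_i$ with $i\ge2$ contains a
meaning smaller than $i$; and (P2)~each ${\cal M}_i$ contains at least
$K$ meanings not exceeding $n$. Fix sets with these properties.

Learning requires that the trap $1\to2\to1$ be dead and that words
$3,\dots,W$ have been heard. This event has probability
\[
P(t)=(1-{\rm e}^{-\lambda t})\prod_{i\ge3}(1-{\rm e}^{-\phi_it}).
\]
Suppose that it occurs and words $1$ and $2$ have also been heard, yet
the lexicon is unlearned. Let $i$ be the \emph{most frequent unlearned
word}. It has a live arrow to an unlearned word $j$, which has a live
arrow to an unlearned word $m$. Necessarily
\begin{equation}
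\label{paths}
j>i,\qquad m\ge i,\qquad (i,j,m)\ne(1,2,1).
\end{equation}
The two arrows leave different words. Summing over the paths
$i\to j\to m$ that obey (\ref{paths}) therefore gives
\begin{equation}
\label{twostep}
0\le P-L\le{\rm e}^{-\phi_1t}+{\rm e}^{-\phi_2t}
+\sum{\rm e}^{-(r_{ij}+r_{jm})t}.
\end{equation}
The difference $P-L_0(1-{\rm e}^{-\lambda t})$ lies between $0$ and
${\rm e}^{-\phi_1t}+{\rm e}^{-\phi_2t}$. So the right side of
(\ref{twostep}), which has at most $2+(W-1)M^2\le WM^2$ terms, also
bounds the left side of (\ref{twofactor}).

Each of these terms has rate at least $6g/(5\mu)$. For $\phi_1$ and
$\phi_2$ this is clear. For a path there are two cases.

If $i>n$, then $j,m>n$. By (P2) both arrows point to ranks beyond $K$,
so their rates sum to at least $2q_K/(\mu W)$.

If $i\le n$, then by (P1) the arrow $i\to j$ points to rank two or
more, unless it is $1\to2$. In that event $m\ge3$, and $2\to m$ points
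to rank two or more. Either way, one arrow has rate at least
$q_2/(\mu n)$.

In both cases (\ref{q}) gives the required rate, proving
(\ref{twofactor}). Consequently
$1-L(t)\sim{\rm e}^{-\phi_Wt}+{\rm e}^{-\lambda t}$ as $t\to\infty$,
and (\ref{threshold}) follows.\hfill$\square$
\medskip

In summary, the transition is a competition between the wait for the
rarest word and the lifetime of the slowest trap. A trap uses one arrow
per word, so correlations within a context never enter, and a union
bound is sharp on the exponential scale. For typical RZ lexicons,
starting from the most frequent unlearned word disposes of all other
traps at once. Theorem~2 is asymptotic, and our crude constants do not
certify any particular size such as $W=60{,}000$. At such sizes
Theorem~1 still applies exactly, and finding $\Lambda$ for a given RZ
lexicon is a shortest-cycle computation with arrow lengths $r_{ij}$.

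\appendix

\section{Absence probabilities in RZ contexts}
\label{app:a}

Put $h=H_M$ and $x=C/h$. Here and in Appendix~\ref{app:b}, all
estimates for large $W$ are uniform in $M$ and $C$. We first show that
\begin{equation}
\label{swap}
q_l\ge q_k\,{\rm e}^{(1/k-1/l)x}\qquad(k<l).
\end{equation}
To do so, we exchange the weights of items $k$ and $l$ in two steps,
and follow the probability that item $k$ is absent. It starts at $q_k$
and, by symmetry, ends at $q_l$.

First lower the weight of $k$ by $d=1/k-1/l$. The probability of an
ordered context is a product of $C$ factors, each being the weight of
the item drawn divided by the total weight $R\le h$ of the items then
available. If the context omits $k$, the numerators are unchanged and
each denominator drops by $d$. Each factor is thus multiplied by
$R/(R-d)\ge{\rm e}^{d/h}$.

Next raise the weight of $l$ by $d$. A context can be generated by
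giving the items independent exponential clocks, with rates equal to
their weights, and taking the first $C$ to ring \cite{Gordon83}.
Speeding up clock $l$ cannot bring item $k$ into the context, so its
absence probability does not fall. This proves (\ref{swap}), and with
it the familiar ordering of the $q_k$.

We now deduce (\ref{q}), using $q_1\ge2g/3$ and $Wg\le1$. If
$x\ge2\ln W$, then (\ref{swap}) gives $q_K\ge q_2\ge Wq_1\ge2Wg/3$,
which implies both inequalities.

Otherwise $C<2h\sqrt M$, so for large $W$
\[
H_C\le1+\ln(2h)+\tfrac12\ln M\le\tfrac23h.
\]
As long as item $k$ has not been drawn, the other available items
weigh at least $h-H_C\ge h/3$ in total. Item $k$ therefore escapes each
of the $C$ selections with probability at least
$[1+3/(kh)]^{-1}\ge{\rm e}^{-3/(kh)}$, whence
\begin{equation}
\label{escape}
q_k\ge{\rm e}^{-3x/k}.
\end{equation}
In particular $q_K\ge{\rm e}^{-1/2}>\frac35\ge\frac35Wg$. Combining
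(\ref{swap}) and (\ref{escape}),
\[
q_2^4\ge\big(q_1{\rm e}^{x/2}\big)^3{\rm e}^{-3x/2}
=q_1^3\ge\tfrac{8}{27}Wg^4.
\]
So $q_2\ge(8W/27)^{1/4}g\ge\frac65ng$ for large $W$.

Finally, at $C=1$ we have $q_1=1-1/h>2/(3W)$. At $C=M-1$,
Eq.~(\ref{swap}) gives $q_1\le{\rm e}^{-(M-1)/(2h)}<2/(3W)$, because
$(M-1)/(2h)\ge2\sqrt M\ge2\ln W$ for large $W$.

\section{Candidate sets in a typical RZ lexicon}
\label{app:b}

The set ${\cal M}_i$ contains the outcomes of the first $M$ independent
draws used to build it, counting repeats. Each draw equals a given
$j\ne i$ with probability at least $1/(\mu j)$. Put $\tau=M/\mu$, which
tends to infinity with $W$. Since $H_{i-1}\ge\ln i$, property (P1)
fails with probability at most
\[
{\rm e}^{-\tau/2}+\sum_{i\ge2}{\rm e}^{-\tau H_{i-1}}
\le{\rm e}^{-\tau/2}+\sum_{i\ge2}i^{-\tau}\to0.
\]

For (P2), suppose that fewer than $K$ meanings $j\le n$ have been
collected so far. The next draw supplies a new one with probability at
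least $(H_{\lfloor n\rfloor}-H_K)/\mu$. This tends to $\frac15$, and so
exceeds $\frac16$ for large $W$. If $B$ is binomial with $M$ trials and
success probability $\frac16$, then (P2) fails with probability at most
\[
W\Pr(B<K)\le W2^K\big\langle2^{-B}\big\rangle
=W2^K\big(\tfrac{11}{12}\big)^M.
\]
This tends to zero because $K=O(\ln W)$ and $M\ge(\ln W)^2$.

\end{document}
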